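\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\M}{\mathbb M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Joint Posterior Maximization with Autoencoding Prior\\ Converges Linearly for Almost Every Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
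\maketitle

\begin{abstract}
In this work we study the convergence of JPMAP, the alternating scheme of Gonz\'alez, Almansa and Tan for inverse problems with a variational autoencoder prior. Its authors proved that accumulation points are stationary. We show that, under Gaussian noise, the restored images converge at a linear rate with probability one, and that all but $O(\log(1/\varepsilon))$ iterates are $\varepsilon$-stationary. This holds for every degradation matrix, every initialization and every choice of weights in a decoder made of ELU, softplus, sigmoid or tanh units, possibly preceded by ReLU layers. No strong convexity, restricted isometry, contraction or \L ojasiewicz exponent is assumed. The key step is to prove that the noise alone removes all degenerate critical points, even when there are fewer measurements than latent variables. We deduce this from Ax's theorem on functional transcendence. For every observation, and for a wider class of decoders and likelihoods, we also bound the length of the image sequence with a constant that does not depend on the weights. Finally, examples show that the linear rate can fail for exceptional observations, and can fail with positive probability for other continuously differentiable activations.
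\end{abstract}

\section{Introduction}

Image restoration asks to recover $x\in\R^d$ from an observation $y\in\R^m$ whose likelihood is proportional to $e^{-F(x)}$, with $F$ convex. The basic example is a linear degradation followed by Gaussian noise,
\begin{equation}\label{eq:data}
F(x)=\frac1{2\sigma^2}\|Ax-y\|^2 .
\end{equation}
In interpolation or super-resolution $A$ has a large kernel, and a prior must supply the missing information. A generative prior describes images as being close to $G(z)$, where $G$ is a neural network and $z\in\R^l$ is a standard Gaussian vector. The resulting estimators solve non-convex problems, and three kinds of convergence guarantees are available for them.

\paragraph{Structural conditions}
The latent objective $F(G(z))+\frac12\|z\|^2$ goes back to Bora \emph{et al.} \cite{Bora}. Global guarantees for latent optimization hold for random networks and random measurements \cite{HV}. Latorre \emph{et al.} \cite{Latorre} obtain linear rates when $G$ is nearly isometric and $F$ is strongly convex, at least in a restricted sense. For autoencoder priors, Prost \emph{et al.} \cite{Prost} obtain convergence when the autoencoder is a contraction. Such conditions are hard to certify for a trained network.

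\paragraph{Kurdyka--\L ojasiewicz theory}
Descent methods for tame energies converge under much weaker conditions \cite{ABRS,ABS}. Their rate depends on a \L ojasiewicz exponent, and a linear rate is guaranteed when this exponent is at most $1/2$; see \cite{BMMS} for recent refinements. The exponent has been computed for piecewise quadratic energies \cite{LP} and for models such as matrix factorization and linear networks \cite{JO}. These results do not cover a general ELU decoder.

\paragraph{Genericity}
The exponent is $1/2$ at a nondegenerate critical point, and Sard's theorem gives nondegeneracy after a sufficiently rich perturbation. One can add a generic linear term \cite{DIL}, use one generic regularization coefficient per variable \cite{BCL}, or take generic weights \cite{KK}. Each of these changes the model. For a given trained network, the only random quantity is $y$. The classical argument for distance functions \cite[\S6]{Milnor} exploits this randomness when $A\,DG(z)$ is injective for all $z$. That is again a condition on the pair $(A,G)$, and it never holds if $m<l$.

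\paragraph{Focus of this work}
We prove a linear rate without any condition linking $A$ and $G$, and without perturbing the model. Section~\ref{sec:known} recalls the result that we improve, and Section~\ref{sec:new} describes ours.

\subsection{Joint Posterior Maximization and its known guarantee}\label{sec:known}

For a Gaussian decoder with mean $G(z)$ and covariance $\gamma^2I$, Gonz\'alez, Almansa and Tan \cite{GAT} minimize the negative joint log-posterior
\begin{equation}\label{eq:J}
J(x,z)=F(x)+\frac1{2\gamma^2}\|x-G(z)\|^2+\frac12\|z\|^2 .
\end{equation}
Their algorithm, JPMAP, starts with finitely many steps guided by the encoder. It then alternates an exact minimization in $x$ with a descent to a stationary point in $z$. Their main result \cite[Proposition 2.1]{GAT} applies to any coercive $C^1$ energy that is convex in $x$ with a unique partial minimizer. It says that the energy values converge, that accumulation points exist, and that these are stationary. It gives neither convergence of the images nor a rate. In their conclusion the authors raise the problem of approaching the guarantees of \cite{Latorre} without strong convexity.

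\subsection{Proposed analysis: noise removes degeneracy}\label{sec:new}

Our main result, Theorem~\ref{thm:linear}, settles the part of this problem that concerns the rate. For all weights and all $A$, and for almost every $y$, the unmodified algorithm converges linearly from every initialization. The result covers the ELU decoders of \cite{GAT}, allows truncated inner loops, and has the optimal dependence on $\gamma$ as $\gamma\to0$. To our knowledge, no earlier result gives a linear rate for such decoders without a condition on the weights, the operator or the limit point.

The idea is the following. The derivatives of the decoder are rational functions of the \emph{exponentials} of its pre-activations, whereas the gradient of the Gaussian prior is $z$ itself. A degenerate critical point that persisted as $y$ varies would force more algebraic relations between functions and their exponentials than Ax's theorem \cite{Ax} permits. Our way of counting these relations is standard in exponential algebra \cite{Kirby}. Ax's theorem has been used for a different question on networks, interpolation by self-attention, in \cite{MB}.

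Theorem~\ref{thm:length} complements this for every $y$, all usual activations and non-Gaussian likelihoods. It bounds the length of the image sequence without any Lipschitz constant or condition number.

Section~\ref{sec:main} states and proves these results. Section~\ref{sec:examples} shows that they are sharp in several respects, and Section~\ref{sec:conclusion} discusses their limits. Three technical lemmas are proved in Appendix~\ref{app}.

\section{From Accumulation Points to Linear Convergence}\label{sec:main}

Throughout, $F:\R^d\to[0,\infty]$ is proper, convex and lower semicontinuous, $G:\R^l\to\R^d$ is locally Lipschitz, and $\gamma>0$ unless stated otherwise. We write
\[
X(z)=\argmin_xJ(x,z),\qquad f(z)=J(X(z),z)=F_\gamma(G(z))+\tfrac12\|z\|^2 ,
\]
where $F_\gamma(u)=\min_x\{F(x)+\|x-u\|^2/(2\gamma^2)\}$ is the Moreau envelope. The map $X$ is continuous, $F_\gamma$ is $C^1$, and
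\begin{equation}\label{eq:moreau}
\nabla F_\gamma(G(z))=\gamma^{-2}\big(G(z)-X(z)\big).
\end{equation}
Let $\partial_zJ(x,z)$ be the Clarke subdifferential \cite{Clarke} of $J(x,\cdot)$, and let
\[
r(x,z)=\dist\big(0,\partial_zJ(x,z)\big).
\]
We call $(x,z)$ \emph{stationary} if $x=X(z)$ and $r(x,z)=0$. When $J$ is $C^1$ we have $r(X(z),z)=\|\nabla J(X(z),z)\|$, so this is the usual notion. Finally, $B_R$ is the ball $\{z:\frac12\|z\|^2\le R\}$.

\subsection{Inexact Alternate Joint Posterior Maximization}

Let $\eta\ge0$. An \emph{$\eta$-run} is a sequence $(x_n,z_n)_{n\ge0}$ with $x_n=X(z_n)$ and
\begin{equation}\label{eq:run}
J(x_n,z_{n+1})\le J_n,\qquad r(x_n,z_{n+1})^2\le\eta\,\delta_n ,
\end{equation}
where $J_n=J(x_n,z_n)$ and $\delta_n=J_n-J_{n+1}$. We also put $r_n=r(x_n,z_n)$.

Once its initial encoder phase is discarded, JPMAP is a $0$-run. Positive values of $\eta$ account for finite inner loops. Suppose that the $z$-step makes one or more gradient steps of size $h\le1/M$, where $M$ is a Lipschitz constant of $\nabla_zJ(x_n,\cdot)$ along these steps. If $g$ is the last gradient used, then $\delta_n\ge h\|g\|^2/2$ and $r(x_n,z_{n+1})\le2\|g\|$. So \eqref{eq:run} holds with $\eta=8/h$. The encoder may also be tried at every iteration, as in Algorithm~\ref{alg}.

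\begin{algorithm}[ht]
\caption{Joint posterior maximization - inexact case}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Encoder mean $\mu$, tolerance $\eta$, initial code $z_0$, $x_0=X(z_0)$
\FOR{$n=0,1,2,\dots$}
\STATE $z_{n+1}:=\mu(x_n)$, \ $x_{n+1}:=X(z_{n+1})$
\IF{\eqref{eq:run} fails}
\STATE decrease $J(x_n,\cdot)$ to find $z_{n+1}$ such that \eqref{eq:run} holds with $x_{n+1}:=X(z_{n+1})$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose that $J_0\le R$, and let $L>0$ be a Lipschitz constant of $G$ on a neighborhood of $B_R$. Lemma~\ref{lem:descent} shows that $z_n\in B_R$, that $J_n$ decreases to a limit $J^*$, that accumulation points are stationary, and that
\begin{equation}\label{eq:descent}
\|x_{n+1}-x_n\|^2\le2\gamma^2\delta_n,\qquad r_{n+1}^2\le\Lambda\delta_n,\qquad \Lambda:=2\eta+4L^2/\gamma^2 .
\end{equation}

\subsection{Finite length for every observation}

\begin{assumption}\label{as:tame}
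The pair $(F,G)$ belongs to a family $(F_p,G_p)$, with a finite-dimensional parameter $p$, that is definable in an o-minimal expansion of the real field.
\end{assumption}

One should think of $p$ as collecting $A$, $y$, $\sigma$ and all the weights of a fixed architecture. The assumption holds for Gaussian, Laplace and Poisson likelihoods, and for any combination of ReLU, ELU, softplus, sigmoid, tanh, SiLU and GELU units, since the Pfaffian closure of the real field is o-minimal \cite{Speissegger}.

We use three known facts. First, a definable family of nonempty sets has a definable selection. Second, in a definable family of functions of one variable, each member is $C^1$ and monotone between a uniformly bounded number of break points. For both see \cite{vdD}. Third, if $g$ is definable and locally Lipschitz and $z(t)$ is absolutely continuous, then for almost every $t$ we have $(g\circ z)'(t)=\langle\xi,\dot z(t)\rangle$ for all $\xi\in\partial g(z(t))$ \cite[Theorem 5.8]{DDKL}.

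\begin{theorem}[Uniform length bound]\label{thm:length}
Under Assumption~\ref{as:tame} there is a constant $C$, depending only on the family, such that for all $p,\gamma,\eta,R$, every $\eta$-run with $J_0\le R$ satisfies
\[
\sum_{n\ge0}\|x_{n+1}-x_n\|\le C\Big(\diam G(B_R)+\gamma\sqrt{(1+\eta)R}\Big).
\]
In particular $x_n$ has a limit $x^*$, and $(x^*,z^*)$ is stationary for every accumulation point $z^*$ of $(z_n)$.
\end{theorem}

\begin{proof}
1. For $t$ in the interval $f(B_R)$, let $s(t)$ be the infimum of the numbers $s>0$ for which some $(x,z)\in\R^d\times B_R$ satisfies
\begin{equation}\label{eq:talweg}
f(z)=t,\qquad\|x-X(z)\|\le\sqrt2\,\gamma s,\qquad r(x,z)\le\sqrt{1+\eta}\,s .
\end{equation}
Taking $x=X(z)$ shows that $s(t)$ is finite. Taking $(x_n,z_{n+1})$ shows, by \eqref{eq:run} and \eqref{eq:descent}, that
\begin{equation}\label{eq:slevel}
s(J_{n+1})\le\sqrt{\delta_n}.
\end{equation}
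For $\varepsilon>0$ select $(x(t),z(t))$ satisfying \eqref{eq:talweg} with $s=s(t)+\varepsilon$, definably in $(t,p,\gamma,\eta,R,\varepsilon)$, and put $u(t)=G(z(t))$. There is an integer $N$, depending only on the family, with the following property. After removing at most $N$ points, $f(B_R)$ is a union of open intervals on which $s$ and all coordinates of $z$ and $u$ are $C^1$ and monotone. Hence
\[
\int\|\dot u\|\,dt\le Nd\,\diam G(B_R),\qquad\int\|\dot z\|\,dt\le2Nl\sqrt{2R}.
\]

2. Let $v(t)$ be the element of least norm of $\partial_zJ(x(t),z(t))$. Clarke's calculus rules give $v\in z+\gamma^{-2}\sum_i(u_i-x_i)\,\partial G_i(z)$. So for almost every $t$,
\[
\langle v,\dot z\rangle=\langle z,\dot z\rangle+\gamma^{-2}\langle u-x,\dot u\rangle .
\]
Differentiating $f(z(t))=t$ with \eqref{eq:moreau} gives $1=\langle z,\dot z\rangle+\gamma^{-2}\langle u-X(z),\dot u\rangle$. Therefore
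\[
1=\langle v,\dot z\rangle+\gamma^{-2}\langle x-X(z),\dot u\rangle
\le(s(t)+\varepsilon)\Big(\sqrt{1+\eta}\,\|\dot z\|+\frac{\sqrt2}{\gamma}\|\dot u\|\Big).
\]
We divide by $s(t)+\varepsilon$, integrate, and let $\varepsilon\to0$. This gives
\begin{equation}\label{eq:integral}
I:=\int_{f(B_R)}\frac{dt}{s(t)}\le2Nl\sqrt{2(1+\eta)R}+\frac{\sqrt2\,Nd}{\gamma}\diam G(B_R).
\end{equation}

3. Fix one of the partitions of Step 1. Call $n$ exceptional if $n=0$, or if $\delta_n>0$ and $[J_{n+1},J_n]$ contains a removed point. There are at most $2N+1$ such indices, and each has $\delta_n\le R$. For every other $n$ we claim that
\[
\sqrt{\delta_n}\le\frac12\sqrt{\delta_{n-1}}+2\int_{J_{n+1}}^{J_n}\frac{dt}{s(t)} .
\]
We may assume $\sqrt{\delta_n}>\frac12\sqrt{\delta_{n-1}}$. Then \eqref{eq:slevel} and monotonicity give $s\le2\sqrt{\delta_n}$ on $[J_{n+1},J_n]$, so the integral is at least $\sqrt{\delta_n}/2$. This proves the claim. Summing over finitely many $n$ and passing to the limit yields $\sum_n\sqrt{\delta_n}\le4I+(4N+2)\sqrt R$. We conclude by \eqref{eq:integral}, \eqref{eq:descent} and Lemma~\ref{lem:descent}.
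\end{proof}

\begin{remark}
For one fixed problem, finite length is what the method of \cite{ABRS,ABS} leads one to expect. The point of Theorem~\ref{thm:length} is that $C$ is the same for all weights, operators and noise levels, and that the bound does not blow up as $\gamma\to0$. Comparison with a curve of least slope is an idea of Kurdyka and D'Acunto for gradient flows \cite{Kurdyka,DK}. See \cite{Josz} for length bounds for the gradient method.
\end{remark}

\subsection{Decoders and their analytic branches}\label{sec:branches}

We call an activation $\varphi:\R\to\R$ \emph{admissible} if it is $C^1$ and $\R$ is a finite union of nontrivial closed intervals on each of which
\[
\varphi'(t)=Q(e^t).
\]
Here $Q$ is a real rational function, depending on the interval, that has no pole at $e^t$ for $t$ in the interval. The identity, ELU (with parameter $1$), softplus, sigmoid and tanh are admissible.

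\begin{assumption}\label{as:net}
The data term is \eqref{eq:data}, and $G=G^{(2)}\circ G^{(1)}$. The map $G^{(1)}$ is continuous and piecewise affine with finitely many polyhedral pieces. The map $G^{(2)}$ is a network of finitely many units $h_j=\varphi_j(a_j)$ with admissible $\varphi_j$. Each pre-activation $a_j$ is an affine function of the input of $G^{(2)}$ and of $h_1,\dots,h_{j-1}$. The output is an affine function of that input and of all the $h_j$.
\end{assumption}

Nothing is assumed about the weights or about $A$. Convolutions, skip connections and frozen batch normalization are allowed. With $G^{(1)}$ the identity we obtain the decoders of \cite{GAT}. A ReLU network with a sigmoid or tanh output is another example.

Choose finitely many hyperplanes such that $G^{(1)}$ is affine on each \emph{chamber}, that is, on each component of their complement. The signs of their equations partition $\R^l$ into finitely many \emph{faces}, each open in its affine hull. We parametrize the affine hull of a face $\Gamma$ by $\zeta(w)=z_\Gamma+Uw$, $w\in\R^k$, with $U^TU=I$ and $U^Tz_\Gamma=0$.

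A \emph{branch} $b$ is a face $\Gamma$ together with a choice of one interval for each unit. The restriction of $\varphi_j$ to its chosen interval extends analytically to an open neighborhood of it, with derivative $Q_j(e^t)$. Using these extensions and the affine extension of $G^{(1)}|_\Gamma$, the network defines an analytic map $G_b(w)$ on an open set $\Omega_b\subset\R^k$. Let $S_b$ be the set of $w$ such that $\zeta(w)\in\overline\Gamma$ and every pre-activation at $\zeta(w)$ lies in its chosen interval. Then $S_b$ is closed, $S_b\subset\Omega_b$, and $G\circ\zeta=G_b$ on $S_b$.

For the data term \eqref{eq:data} we have $F_\gamma(u)=\frac12\|W(Au-y)\|^2$ with $W=(\sigma^2I+\gamma^2AA^T)^{-1/2}$. The energy of the branch is therefore
\begin{equation}\label{eq:fb}
f_b(w)=\tfrac12\|W(AG_b(w)-y)\|^2+\tfrac12\|w\|^2+\tfrac12\|z_\Gamma\|^2 .
\end{equation}
It is jointly analytic in $(w,y,\gamma)$, including at $\gamma=0$, where it is a branch of the latent objective of \cite{Bora}. If $k=0$, we count the single point as a nondegenerate critical point.

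\subsection{Nondegeneracy for almost every observation}

We rely on the following result, in which $\trdeg$ denotes transcendence degree.

\begin{theorem}[{Ax \cite[Theorem 3]{Ax}}]\label{thm:ax}
Let $\M\supset\C$ be a field with derivations $\partial_1,\dots,\partial_m$ whose common kernel is $\C$. Let $g_1,\dots,g_n\in\M$ be $\Q$-linearly independent modulo $\C$, and let $e_1,\dots,e_n\in\M\setminus\{0\}$ satisfy $\partial_je_i=e_i\,\partial_jg_i$ for all $i,j$. Then
\[
\trdeg_\C\C(g_1,\dots,g_n,e_1,\dots,e_n)\ge n+\rank(\partial_jg_i).
\]
\end{theorem}

\begin{proposition}[Noise removes degeneracy]\label{prop:morse}
Under Assumption~\ref{as:net}, fix $G$, $A$, $\sigma>0$ and $\gamma\ge0$. For Lebesgue-almost every $y\in\R^m$, the Hessian of every $f_b$ is invertible at each of its critical points in $\Omega_b$.
\end{proposition}

\begin{proof}
There are finitely many branches, so we fix one, with $k\ge1$. Put $\Phi=WAG_b$. After the invertible substitution of $y$ for $Wy$, the energy is $\frac12\|\Phi(w)-y\|^2+\frac12\|w\|^2$ up to a constant. Suppose that it has a degenerate critical point for a set of $y$ that is not null.

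1. \emph{An analytic family of degenerate points.}
The pairs $(w,y)$ with $\nabla f_b=0$ and $\det\nabla^2f_b=0$ form a real analytic subset of $\Omega_b\times\R^m$. Such a set is a countable union of analytic submanifolds \cite{BM}. One of them has a non-null projection to $\R^m$. By Sard's theorem this projection is a submersion at some point, so it has an analytic section $y\mapsto w(y)$ on an open ball $O\subset\R^m$.

From now on all quantities are evaluated at $w(y)$ and viewed as functions of $y\in O$. They belong to the fraction field $\M$ of the ring of complex-valued real analytic functions on $O$. This field carries the derivations $\partial/\partial y_j$, whose common kernel is $\C$. With $\lambda=\Phi-y$, $D=D_w\Phi$ and $H_i=\nabla_w^2\Phi_i$, we have
\begin{equation}\label{eq:degenerate}
w=-D^T\lambda,\qquad\det\Big(I+D^TD+\sum_{i=1}^m\lambda_iH_i\Big)=0 .
\end{equation}

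2. \emph{Degeneracy gives an algebraic relation.}
Let $\K\subset\M$ be the field generated over $\C$ by all the $e^{a_j}$. Both $\varphi_j'(a_j)=Q_j(e^{a_j})$ and $\varphi_j''(a_j)=e^{a_j}Q_j'(e^{a_j})$ lie in $\K$. By the chain rule and induction on $j$, so do the first and second derivatives of $a_j$ and $h_j$ with respect to $w$. Thus $D$ and the $H_i$ have entries in $\K$.

The first equation of \eqref{eq:degenerate} now gives $\K(w,\lambda)=\K(\lambda)$. The second says that $\lambda$ is a zero of a polynomial in $m$ variables over $\K$. This polynomial is not zero, because its constant term $\det(I+D^TD)$ is a positive function on $O$. Hence
\begin{equation}\label{eq:deficit}
\trdeg_\K\K(w,\lambda)\le m-1 .
\end{equation}

3. \emph{An upper bound for the whole network.}
Let $\alpha_{j\nu}$ be the nonzero complex poles of $Q_j$. The functions $e^{a_j}-\alpha_{j\nu}$ do not vanish on the ball $O$, so they have analytic logarithms $\ell_{j\nu}$. Integrating the partial fraction expansion of $Q_j(\xi)/\xi$ gives
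\begin{equation}\label{eq:units}
h_j=c_ja_j+P_j(e^{a_j})+\sum_\nu c_{j\nu}\ell_{j\nu},
\end{equation}
with complex constants $c_j,c_{j\nu}$ and a rational function $P_j$. Let $g_1,\dots,g_q$ be the list made of $a_1$, then the $\ell_{1\nu}$, then $a_2$, then the $\ell_{2\nu}$, and so on. We have $\K=\C(e^{g_1},\dots,e^{g_q})$, and:
\begin{itemize}
\item if $g_i$ is one of the logarithms, then $e^{g_i}\in\C(e^{g_1},\dots,e^{g_{i-1}})$;
\item if $g_i$ is a pre-activation, then $g_i\in\K(w,g_1,\dots,g_{i-1})$, by \eqref{eq:units}.
\end{itemize}
Call $g_i$ \emph{new} if $g_i\notin\C+\Q g_1+\dots+\Q g_{i-1}$. If $g_i$ is not new, then it lies in $\C(g_1,\dots,g_{i-1})$, and $e^{g_i}$ is algebraic over $\C(e^{g_1},\dots,e^{g_{i-1}})$.

Let $n_a$ and $n_\ell$ be the numbers of new pre-activations and of new logarithms, and let $\LL=\K(w,\lambda,g_1,\dots,g_q)$. Adjoining generators one at a time, we find
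\[
\trdeg_\C\K\le n_a,\qquad\trdeg_{\K(w,\lambda)}\LL\le n_\ell .
\]
Together with \eqref{eq:deficit} this gives
\begin{equation}\label{eq:upper}
\trdeg_\C\LL\le n_a+n_\ell+m-1 .
\end{equation}

4. \emph{A larger lower bound.}
Let $\LL_0\subset\LL$ be generated over $\C$ by the new $g_i$ and their exponentials. Let $T\subset\M^m$ be the $\M$-span of the gradients $\nabla_yg_i$ of the new $g_i$, and let $\rho=\dim T$. The new $g_i$ are $\Q$-linearly independent modulo $\C$, so Theorem~\ref{thm:ax} gives
\[
\trdeg_\C\LL_0\ge n_a+n_\ell+\rho .
\]
By \eqref{eq:units} the components of $\Phi$ lie in $\LL$, and hence so do those of $y=\Phi-\lambda$. The vectors $\nabla_yy_j$ form the standard basis of $\M^m$. After renumbering, the first $m-\rho$ of them are linearly independent modulo $T$.

We claim that $y_1,\dots,y_{m-\rho}$ are algebraically independent over $\LL_0$. Otherwise, take a nonzero polynomial $P$ over $\LL_0$ of least degree that vanishes at them. Every element of $\LL_0$ has its gradient in $T$, so differentiation gives
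\[
\sum_{j\le m-\rho}(\partial_jP)(y_1,\dots,y_{m-\rho})\,\nabla_yy_j\in T .
\]
All the $\partial_jP$ then vanish at $(y_1,\dots,y_{m-\rho})$. One of them is a nonzero polynomial of smaller degree, which is impossible. Thus $\trdeg_\C\LL\ge n_a+n_\ell+m$, contradicting \eqref{eq:upper}.
\end{proof}

\subsection{Linear convergence and the limit case $\gamma\to0$}

In the next statement, the choice $\bar\gamma=\gamma$ treats one given model. The choice $\bar\gamma=0$ treats all small values of $\gamma$ at once, which is the regime of the continuation scheme of \cite{GAT}.

\begin{theorem}[Linear convergence of JPMAP]\label{thm:linear}
Under Assumption~\ref{as:net}, fix $G$, $A$, $\sigma>0$ and $\bar\gamma\ge0$. There is a Lebesgue-null set $E\subset\R^m$ such that, for every $y\notin E$ and $R>0$, there are $C>1$ and $\theta>0$ with the following property. Let $\gamma>0$ with $|\gamma-\bar\gamma|<\theta$, let $\eta\ge0$, and put
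\[
\kappa=C\,(1+\eta+\gamma^{-2}).
\]
Then for every $\eta$-run with $J_0\le R$ we have that:
\begin{enumerate}
\item For all large $n$, $\ J_{n+1}-J^*\le(1-1/\kappa)(J_n-J^*)$.
\item The sequence $(x_n)$ has a limit $x^*$, the set $Z^*$ of accumulation points of $(z_n)$ is finite, every point of $\{x^*\}\times Z^*$ is stationary, and
\[
\|x_n-x^*\|+\dist(z_n,Z^*)=O\big((1-1/\kappa)^{n/2}\big).
\]
\item If $G$ is injective, or if $z_{n+1}-z_n\to0$, then $Z^*$ is a single point, so $(x_n,z_n)$ converges linearly.
\item For every $\varepsilon\in(0,1/2]$, at most $\kappa\log(1/\varepsilon)$ indices $n\ge1$ have $r_n>\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E$ be the exceptional set of Proposition~\ref{prop:morse} for the value $\bar\gamma$, and let $y\notin E$. Lemma~\ref{lem:error} provides $\theta$, $N$ and $C_0$, and for each $\gamma$ as in the statement, sets $Z\subset\R^l$ and $V\subset\R$ with at most $N$ elements. With \eqref{eq:descent}, it gives for every $n\ge1$
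\begin{equation}\label{eq:key}
\dist(z_n,Z)^2+\dist(J_n,V)\le C_0r_n^2\le C_0\Lambda\,\delta_{n-1}.
\end{equation}
We take $C$ large enough that $\kappa\ge1+C_0\Lambda$ for all $\gamma$ and $\eta$.

1. Since $\delta_n\to0$ and $V$ is finite, we have $J^*\in V$, and $\dist(J_{n+1},V)=J_{n+1}-J^*$ for large $n$. Then \eqref{eq:key} gives $J_{n+1}-J^*\le C_0\Lambda(J_n-J_{n+1})$, which implies Statement 1.

2. We have $\delta_n\le J_n-J^*=O((1-1/\kappa)^n)$. By \eqref{eq:descent}, $(x_n)$ converges at the stated rate. By \eqref{eq:key}, $\dist(z_n,Z)$ tends to zero at this rate. So $Z^*\subset Z$, and for large $n$ the point of $Z$ nearest to $z_n$ lies in $Z^*$. Stationarity follows from Lemma~\ref{lem:descent}.

3. Every $z^*\in Z^*$ satisfies $x^*=X(z^*)$, that is, $G(z^*)=x^*+\gamma^2\nabla F(x^*)$. This determines $z^*$ if $G$ is injective. If $z_{n+1}-z_n\to0$, the point of the finite set $Z^*$ nearest to $z_n$ is eventually constant.

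4. Fix $t>0$ and consider the indices $n\ge1$ with $t<r_n^2\le2t$. By \eqref{eq:key}, each has $\dist(J_n,V)\le2C_0t$ and $J_{n-1}-J_n>t/\Lambda$. Their energies are thus more than $t/\Lambda$ apart, and they lie in $N$ intervals of length $4C_0t$. So there are at most $N(4C_0\Lambda+1)$ such indices. Moreover, since $G(z_n)-x_n=\gamma^2\nabla F(x_n)$ and $F(x_n)\le R$,
\[
r_n\le L\|\nabla F(x_n)\|+\|z_n\|\le(1+L\|A\|/\sigma)\sqrt{2R}.
\]
This bound does not involve $\gamma$ or $\eta$. We sum over the $O(\log(1/\varepsilon))$ relevant values $t=2^i\varepsilon^2$, $i\ge0$, and enlarge $C$.
\end{proof}

\begin{remark}
Whatever the true image is, the noisy observation has a density, so $y\notin E$ with probability one. The set $E$ does not depend on the initialization, which may therefore be computed from $y$. Statement 4 counts the whole run, including the time spent near saddle points. If $G^{(2)}$ is affine, every $f_b$ is a strictly convex quadratic and $E$ is empty; this is the piecewise quadratic situation, for which exponent $1/2$ is familiar \cite{LP}.
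\end{remark}

\begin{remark}
Statement 3 needs some hypothesis. If $G$ is even, \eqref{eq:run} allows $z_n$ to be replaced by $-z_n$ at any step. The MNIST decoder of \cite{GAT} has widths $8,500,500,784$ and a strictly increasing activation, so it is injective whenever its weight matrices have full column rank.
\end{remark}

\section{Sharpness results}\label{sec:examples}

\subsection{Dependence on $\gamma$}
Take $d=l=m=1$, $G(z)=z$, $A=0$ and $z_0=1$. For every $y$, the only $0$-run is $x_n=z_n=(1+\gamma^2)^{-n}$. Hence the order $\gamma^{-2}$ of $\kappa$ in Theorem~\ref{thm:linear} is optimal. For $\gamma\le1$ this run has at least $\gamma^{-2}$ steps of length at least $\gamma^2/(2e)$. So the bound $O(1/\varepsilon)$ that Theorem~\ref{thm:length} gives for the number of steps of length at least $\varepsilon$ cannot be improved uniformly in $\gamma$.

\subsection{Need to exclude some observations}
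In the remaining examples $m=1$, $\sigma^2=\gamma^2=\frac12$, $G(z)=(\Phi(z),z)$ for a scalar $C^1$ function $\Phi$, and $A$ selects the first pixel. Then $G$ is injective, and $J$ satisfies the hypotheses of \cite[Proposition 2.1]{GAT}. Direct computation gives
\begin{gather}
X(z)=\big(\tfrac12(\Phi(z)+y),\,z\big),\qquad f(z)=\tfrac12(\Phi(z)-y)^2+\tfrac12\|z\|^2,\notag\\
J(X(z'),z)=f(z)+\tfrac12\big(\Phi(z)-\Phi(z')\big)^2+\|z-z'\|^2 .\label{eq:prox}
\end{gather}
We denote by $t$ the last coordinate of $z$, which is also the last pixel of $X(z)$.

\begin{lemma}\label{lem:slow}
Let $\Phi$ be even in $t$ and analytic near a point $z^*$ with $t^*=0$. Suppose that $z^*$ is a strict local minimizer and an isolated critical point of $f$, and that $\partial_t^2f(z^*)=0$. Then every $z_0$ near $z^*$ with $t_0\ne0$ starts a $0$-run such that $z_n\to z^*$ and $t_{n+1}/t_n\to1$. In particular, $(x_n)$ does not converge linearly.
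\end{lemma}

\begin{proof}
The Hessian in $z$ of \eqref{eq:prox} is positive definite at $z=z'=z^*$. Choose a closed ball $B$ around $z^*$ on which \eqref{eq:prox} is strictly convex in $z$ for every $z'\in B$, and in which $z^*$ is the only critical point and the only minimizer of $f$. Let $z_0\in B$ satisfy $f(z_0)<\min_{\partial B}f$, and let $z_{n+1}$ minimize $J(X(z_n),\cdot)$ on $B$.

By \eqref{eq:prox} we have $f(z_{n+1})\le f(z_n)$, so all iterates are interior to $B$ and we obtain a $0$-run. Its accumulation points are stationary, hence $z_n\to z^*$. By evenness, $\partial_tf=t\,g$ and $\partial_t\Phi=t\,h$ with $g,h$ continuous near $z^*$ and $g(z^*)=0$. The optimality condition in $t$ reads
\[
t_{n+1}\Big(2+g(z_{n+1})+\big(\Phi(z_{n+1})-\Phi(z_n)\big)h(z_{n+1})\Big)=2t_n .
\]
Thus $t_n\ne0$ for all $n$, and $t_{n+1}/t_n\to1$.
\end{proof}

Take $l=1$ and the ELU network
\[
\Phi(t)=\tfrac e2\big(\operatorname{ELU}(t-1)+\operatorname{ELU}(-t-1)+2\big)-1,
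\]
which equals $\cosh t-1$ on $[-1,1]$. For $y=1$ we get $f(t)=\frac12+t^4/12+O(t^6)$, and Lemma~\ref{lem:slow} applies at $0$. So the set $E$ cannot be taken empty in Theorem~\ref{thm:linear}.

\subsection{Need to restrict the activations}
Take $z=(s,t)$ and $\Phi(z)=\frac12\|z\|^2-t^4$. This is a network with the $C^1$ activation $\max(\cdot,0)^2$. We have
\[
f(z)=\tfrac12(\Phi(z)-y+1)^2+t^4+y-\tfrac12 .
\]
Let $y>1$. The point $z^*=(\sqrt{2(y-1)},0)$ is a strict local minimizer, and $\partial_t^2f(z^*)=0$. Near $z^*$ the equation $\partial_sf=0$ forces $\Phi=y-1$, and then $\partial_tf=4t^3$. So $z^*$ is an isolated critical point, and Lemma~\ref{lem:slow} applies for \emph{every} $y>1$. Under the hypotheses of \cite{GAT} alone, even together with Assumption~\ref{as:tame}, the linear rate can therefore fail with positive probability.

Nor can SiLU be added to the admissible activations in Proposition~\ref{prop:morse}. Let $\psi$ be softplus, so that SiLU is $s\psi'(s)$, and take
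\[
\Phi(s,t)=s\psi'(s)-2\psi(s)+\tfrac12\psi(s+t)+\tfrac12\psi(s-t).
\]
On the axis $t=0$ we have $\partial_s\Phi=s\psi''(s)$, $\partial_t^2\Phi=\psi''(s)$ and $\partial_t\Phi=\partial_s\partial_t\Phi=0$. Hence $(s,0)$ is a degenerate critical point of $f$ for $y=\Phi(s,0)+1/\psi''(s)$. These values of $y$ cover a half-line.

\section{Conclusions and Future work}\label{sec:conclusion}

For the decoders and the data term used in \cite{GAT}, stationarity of accumulation points can be replaced by convergence of the images for every observation, and by linear convergence for almost every observation. Neither the algorithm nor the trained network has to be changed.

\paragraph{Nature of the limit}
We do not prove that the limit is a global or even a local minimizer. In this respect the results of \cite{HV,Latorre}, under their much stronger hypotheses, say more.

\paragraph{Towards explicit constants}
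The rate in Theorem~\ref{thm:linear} is explicit in $\gamma$ and $\eta$, but its constant $C$ comes from a compactness argument. It would be useful to bound its distribution under the noise.

\paragraph{Extension to other models}
We treated the constant covariance $\gamma^2I$, which is the case used in the experiments of \cite{GAT}. Covariances that depend on $z$, hierarchical priors \cite{Prost} and linear rates under non-Gaussian noise are not covered.

\begin{thebibliography}{99}\small
\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems. \emph{Math. Oper. Res.} 35 (2010).
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013).
\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93 (1971), 252--268.
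\bibitem{BMMS} G. C. Bento, B. S. Mordukhovich, T. S. Mota and A. Soubeyran. Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization. arXiv:2601.22850.
\bibitem{BM} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67 (1988).
\bibitem{Bora} A. Bora, A. Jalal, E. Price and A. G. Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem{BCL} N. Bottman, Y. Cooper and A. Lerario. How regularization affects the geometry of loss functions. arXiv:2307.15744.
\bibitem{Clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{DK} D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. \emph{Ann. Polon. Math.} 127 (2021).
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20 (2020).
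\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26 (2016).
\bibitem{GAT} M. Gonz\'alez, A. Almansa and P. Tan. Solving inverse problems by joint posterior maximization with autoencoding prior. \emph{SIAM J. Imaging Sci.} 15 (2022). arXiv:2103.01648.
\bibitem{HV} P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. \emph{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{Josz} C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. \emph{Math. Program.} 202 (2023).
\bibitem{JO} C. Josz and W. Ouyang. Computing Kurdyka--\L ojasiewicz exponents via composition and symmetry. arXiv:2602.22553.
\bibitem{Kirby} J. Kirby. Exponential algebraicity in exponential fields. \emph{Bull. London Math. Soc.} 42 (2010), 879--890.
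\bibitem{KK} C. Kuehn and S.-V. Kuntz. Analysis of the geometric structure of neural networks and neural ODEs via Morse functions. arXiv:2405.09351.
\bibitem{Kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48 (1998).
\bibitem{Latorre} F. Latorre, A. Eftekhari and V. Cevher. Fast and provable ADMM for learning with generative priors. \emph{NeurIPS}, 2019.
\bibitem{LP} G. Li and T. K. Pong. Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.} 18 (2018).
\bibitem{MB} S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
\bibitem{Milnor} J. Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{Prost} J. Prost, A. Houdard, A. Almansa and N. Papadakis. Inverse problem regularization with hierarchical variational autoencoders. \emph{ICCV}, 2023. arXiv:2303.11217.
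\bibitem{Speissegger} P. Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508 (1999).
\end{thebibliography}

\appendix
\section{Properties of $J$}\label{app}

\subsection{Descent along a run}

\begin{lemma}\label{lem:descent}
Every $\eta$-run with $J_0\le R$ satisfies $z_n\in B_R$ and \eqref{eq:descent}. The values $J_n$ decrease to a limit, and every accumulation point of $(x_n,z_n)$ is stationary.
\end{lemma}

\begin{proof}
The function $J(\cdot,z_{n+1})$ is $\gamma^{-2}$-strongly convex with minimizer $x_{n+1}$. Hence
\[
J_n\ge J(x_n,z_{n+1})\ge J_{n+1}+\frac1{2\gamma^2}\|x_{n+1}-x_n\|^2 .
\]
This gives the first inequality of \eqref{eq:descent}. Since $J\ge\frac12\|z\|^2$, it also gives $z_n\in B_R$ and $\delta_n\to0$.

Up to a constant, $J(x,\cdot)-J(x',\cdot)$ equals $\gamma^{-2}\langle x'-x,G(\cdot)\rangle$. The sum rule therefore yields
\begin{equation}\label{eq:rlip}
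|r(x,z)-r(x',z)|\le L\gamma^{-2}\|x-x'\|\qquad(z\in B_R).
\end{equation}
So $r_{n+1}\le(\sqrt\eta+\sqrt2L/\gamma)\sqrt{\delta_n}$, which implies the second inequality of \eqref{eq:descent}.

If $z_{n_j}\to z^*$, then $x_{n_j}\to x^*:=X(z^*)$, and $r(x^*,z_{n_j})\to0$ by \eqref{eq:rlip}. The Clarke subdifferential of $J(x^*,\cdot)$ has a closed graph, so $r(x^*,z^*)=0$.
\end{proof}

\subsection{Reduction to a branch}

\begin{lemma}\label{lem:branch}
Under Assumption~\ref{as:net}, for every $z\in\R^l$ there are a branch $b$ and $w\in S_b$ such that $z=\zeta(w)$, $f(z)=f_b(w)$ and $\|\nabla f_b(w)\|\le r(X(z),z)$.
\end{lemma}

\begin{proof}
Take the face $\Gamma$ containing $z$, and intervals containing the pre-activations at $z$. This defines $b$ and $w$, and $f(z)=f_b(w)$. Each activation has the same value and derivative as its extension on the chosen closed interval. Since $\Gamma$ is relatively open, the chain rule gives $D(G\circ\zeta)(w)=DG_b(w)$.

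Put $x=X(z)$. On the closure of each chamber $\Delta$, the function $J(x,\cdot)$ agrees with a $C^1$ function $J_\Delta$, obtained by replacing $G^{(1)}$ with its affine expression on $\Delta$. Null sets may be ignored in Clarke's gradient formula \cite[Theorem 2.5.1]{Clarke}. Hence $\partial_zJ(x,z)$ is the convex hull of the vectors $\nabla J_\Delta(z)$ with $z\in\overline\Delta$. Every such $\overline\Delta$ contains $\Gamma$, because all points of $\Gamma$ have the same signs. Consequently
\[
U^T\nabla J_\Delta(z)=\nabla_w\big[J(x,\zeta(w))\big]=w+\gamma^{-2}DG_b(w)^T\big(G(z)-x\big)=\nabla f_b(w),
\]
where the last step is \eqref{eq:moreau}. Thus $U^Tv=\nabla f_b(w)$ for all $v\in\partial_zJ(x,z)$, and $\|U^Tv\|\le\|v\|$.
\end{proof}

\subsection{An error bound}

\begin{lemma}\label{lem:error}
Under Assumption~\ref{as:net}, let $y$ be such that no $f_b$ has a degenerate critical point when $\gamma=\bar\gamma$, and let $R>0$. There are $\theta,N,C_0>0$ such that, for every $\gamma>0$ with $|\gamma-\bar\gamma|<\theta$, some nonempty sets $Z\subset\R^l$ and $V\subset\R$ with at most $N$ elements satisfy
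\[
\dist(z,Z)^2+\dist(f(z),V)\le C_0\,r(X(z),z)^2\qquad\text{for all }z\in B_R .
\]
\end{lemma}

\begin{proof}
For each branch, the set $S=\{w\in S_b:\zeta(w)\in B_R\}$ is a compact subset of $\Omega_b$. For $\gamma=\bar\gamma$ the critical points of $f_b$ are isolated, so only finitely many of them, say $w_i$, lie in $S$. The implicit function theorem continues them to critical points $w_i(\gamma)$. Let $Z$ consist of $0$ and the points $\zeta(w_i(\gamma))$, and let $V$ consist of $0$ and the values $f_b(w_i(\gamma))$, over all branches.

Take a small open ball around $w_i$, and $\gamma$ close to $\bar\gamma$. There the Hessian of $f_b$ differs from its value at $(w_i,\bar\gamma)$ by at most half the least singular value of the latter. Taylor's formula gives a constant $c$, independent of $\gamma$, such that on this ball
\[
\|w-w_i(\gamma)\|\le c\,\|\nabla f_b(w)\|,\qquad|f_b(w)-f_b(w_i(\gamma))|\le c\,\|w-w_i(\gamma)\|^2 .
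\]
On the compact remainder of $S$, and uniformly for $\gamma$ close to $\bar\gamma$, the norm $\|\nabla f_b\|$ is bounded away from zero while $\zeta$ and $f_b$ are bounded. So for a suitable $C_0$,
\[
\dist(\zeta(w),Z)^2+\dist(f_b(w),V)\le C_0\|\nabla f_b(w)\|^2\qquad\text{on }S .
\]
If $k=0$, the left side is zero. There are finitely many branches, so $\theta$ and $C_0$ can be chosen common to all of them. Lemma~\ref{lem:branch} completes the proof.
\end{proof}

\end{document}
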